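# Effect of Degree Heterogeneity on Opinion Disagreement at a Fixed Average Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the noisy DeGroot model, opinion disagreement has been observed to stay bounded on scale-free networks, and this has been attributed to their power-law degrees. In this paper, we ask whether heterogeneous degrees do better than equal degrees with the same number of edges. The benchmark is $\theta=(\bar d-1)/(\bar d-2)$, the value for a large random regular graph of degree $\bar d$. For configuration networks with minimum degree at least three and any limiting degree distribution of finite mean $\bar d$, we prove that disagreement converges to a limit of at least $\theta$. Up to absolute constants, the excess is the squared variance of the inverse degree at the end of a random edge. In this model a power law is therefore strictly harmful, though only at fourth order in the inverse degrees. For Barabási–Albert networks with $m\ge2$ links per new node, we prove convergence, and we show that the limit is $\theta-1/(12m^3)+O(m^{-7/2})$ for large $m$. Finally, among unweighted networks with average degree at most $d$, where $d\ge3$, and with no node holding a fixed share of the edges, the asymptotic minimum of disagreement is exactly $1+\frac12\big(\frac1d+\frac1{d-2}\big)$. This formula fails for every $2<d<3$.

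## I. Introduction

In the DeGroot model [1], agents repeatedly replace their opinions by the average opinion of their neighbors. When every update is perturbed by noise [2], consensus is never reached. The steady-state variance around the common trend is called the opinion disagreement $\delta$. Depending on the network, it may stay bounded or grow with the number of agents [3].

Xu, Sun, Zhu, Zhang, and Zhang [4] recently computed $\delta$ on real and model scale-free networks. They found small values that do not grow with the network, and argued heuristically that the scale-free structure is responsible. Their comparison family is a planar small-world model. However, a random regular graph has no hubs, and its disagreement is also bounded. For degree $\bar d\ge3$ it tends to
$$\theta=\theta(\bar d)=\frac{\bar d-1}{\bar d-2}.$$
Moreover, if one evaluates $\theta$ at the average degree, it reproduces the disagreement of all nine Facebook networks computed exactly in [4] to within $0.001$. This motivates our question: *at a fixed number of edges, do hubs reduce disagreement at all, and if so, by how much?*

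Our contributions, all for unweighted networks, are the following.

(i) For tree-like limits of networks with minimum degree at least three, we write the disagreement exactly as $\theta$ plus two correlation terms (Theorem IV.1).

(ii) For configuration networks with minimum degree at least three and finite limiting average degree, we show that both terms are nonnegative, and we determine their sum up to constants (Theorem V.1). Every nonconstant limiting degree distribution gives a value strictly above $\theta$.

(iii) We prove the convergence observed in [4] for Barabási–Albert (BA) networks with $m\ge2$. For large $m$ they do beat the regular graph, by about $1/(12m^3)$, and the gain is lost when their degree correlations are removed (Theorem V.2).

(iv) For every bound $d\ge3$ on the average degree, we find the least asymptotic disagreement among networks whose stationary probabilities all tend to zero (Theorems VI.2 and VI.3). It is attained by a clique with leaves and lies exactly $1/(d(d-2))$ below $\theta(d)$.

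## II. Related Work

This section reviews the closest results and the ideas that we borrow.

Xiao, Boyd, and Kim [2] gave a spectral formula for disagreement under symmetric updates. Jadbabaie and Olshevsky [3] expressed $\delta$ through hitting times for reversible updates and found its order of growth on many graphs. The evidence for scale-free networks in [4] is numerical. These works do not compare limiting constants at equal average degree.

Such comparisons exist for continuous-time consensus, where the relevant quantity is the average effective resistance. Yazıcıoğlu, Abbas, and Shabbir [5] showed that random regular graphs of large degree are nearly optimal. Johnson and Walters [6] gave lower bounds and better constructions near average degree three, and Korniss [7] treated uncorrelated networks in a mean-field approximation. Our problem differs because $\delta$ weights the resistance at a node by the square of its degree. This cancels the leading effect of degree heterogeneity, and the sign of what remains has to be determined.

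The benchmark $\theta$ is the Green function of the regular tree, whose spectrum governs random regular graphs [8]. Lyons, Pemantle, and Peres [9] established the reversibility of augmented Galton–Watson trees and computed the speed of their random walk. Rahman [10] bounded spectral radii of unimodular trees in terms of degrees. We know of no earlier comparison of the expected Green function with that of the regular tree of the same average degree.

Passing sums of return probabilities to a local limit follows Lyons [11]. The first identity in (5) below is a form of the fact that the wired spanning forest has mean degree two [12]. Standard electrical facts and Cheeger's inequality are in [13]. The link between the smallest eigenvalue and two-colorings appears in [14], and Sly and Yang [15] also use a two-coloring argument for preferential attachment.

## III. Preliminaries

In this section, we fix notation, define two model networks, and reduce their disagreement to a quantity on infinite trees.

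### A. Graphs and Opinion Disagreement

Let $\mathcal G$ be an unweighted graph with $N$ nodes, $M$ edges, degrees $d_i$, and average degree $\bar d=2M/N$. Multiple edges and loops are allowed, and a loop adds two to the degree. Sums over $j\sim i$ run over the $d_i$ directed edges leaving $i$. Let $P$ be the transition matrix of the random walk, with eigenvalues $1=\lambda_1\ge\dots\ge\lambda_N$. Put
$$\lambda=\max\{|\lambda_2|,|\lambda_N|\},\qquad \pi_i=\frac{d_i}{2M},\qquad h=\sum_i\pi_i^2\le\max_i\pi_i .$$

At each step, the opinion vector is multiplied by $P$, and independent centered noise of unit variance is added at each node. The disagreement $\delta$ is the $\pi$-average of the limiting variances of the deviations from the $\pi$-average opinion. For connected non-bipartite $\mathcal G$, it is shown in [3], [4] that
$$\delta=\sum_{t\ge0}(r_t-h),\qquad r_t=\sum_i\pi_i(P^{2t})_{ii}.\tag{1}$$
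The spectral decomposition gives
$$0\le r_t-h\le\lambda^{2t}.\tag{2}$$

### B. Two Model Networks

*Configuration networks.* Node $i$ receives $d_i\ge k$ half-edges, where $k\ge3$, and the half-edges are paired uniformly at random. We assume that the empirical degree distribution converges to a law $(q_n)$, and that the average degree converges to $\sum_n nq_n<\infty$. This covers power laws with every exponent above two.

*BA networks.* We use the version of Bollobás and Riordan [16], with $m\ge2$. For $t=1,\dots,mN$, edge $t$ starts at node $\lceil t/m\rceil$. It ends at the owner of a half-edge chosen uniformly among the $2t-1$ then present.

Both models converge locally in probability. That is, for each radius, the empirical law of the ball around a node converges to the law of the ball in a random rooted tree $(T,o)$. The limits are the unimodular Galton–Watson tree [17, Ch. 4] and the Pólya point tree [18], [19, Thm. 1.5]. We describe them in Section V.

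Write $\mathbb E_0$ for expectation in the limit. When discussing limits, we write $\bar d=\mathbb E_0d_o$, which equals $\sum_n nq_n$ and $2m$ in the two models. Since $\delta$ uses the weights $\pi_i$, we mainly use the degree-biased law
$$\mathbb E[X]=\mathbb E_0[d_oX]/\bar d .$$
Let $o'$ be a uniform neighbor of $o$. Under this law, $(T,o,o')$ is the limit of the graph seen from a uniform directed edge. Hence
$$(T,o,o')\overset{\rm law}{=}(T,o',o),\qquad \mathbb E[1/d_o]=1/\bar d.\tag{3}$$
We call any locally finite random rooted tree satisfying (3) a *reversible tree* of average degree $\bar d$. Its disagreement is defined as
$$\Delta=\mathbb E\sum_{t\ge0}(P^{2t})_{oo},$$
the expected number of visits of the walk on $T$ to its starting point.

### C. Passing to the Limit

**Lemma III.1.** *In each of the two models, $\lambda$ is bounded away from $1$ with probability tending to one.*

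**Proof.** We show that, for some $\epsilon\in(0,1)$, the following hold with high probability:

(a) every node set $S$ of total degree $\mathrm{vol}(S)\le M$ has at least $\epsilon\,\mathrm{vol}(S)$ outgoing edges;

(b) every two-coloring of the nodes has at least $\epsilon M$ monochromatic edges.

Property (a) is proved in [20] for configuration networks with minimum degree at least three and $M=O(N)$. For BA networks, [21, Cor. 1.5], which extends [22], shows that with high probability $e(S,S^c)\ge0.03\,m|S|$ whenever $|S|\le N/2$. Also $\mathrm{vol}(S)\le2m|S|+e(S,S^c)$. Applying these bounds to the side of a cut with fewer nodes gives (a).

For (b) in a configuration network, fix a coloring and the $2j\le2\epsilon M$ half-edges that lie in monochromatic edges. The remaining $n=M-j$ pairs are all bichromatic with probability at most
$$\frac{n!}{(2n-1)!!}\le(2n+1)2^{-n}.$$
There are $2^N\le2^{2M/3}$ colorings and $\sum_{j\le\epsilon M}\binom{2M}{2j}$ sets of half-edges. The union bound tends to zero for small $\epsilon$.

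In a BA network, fix a coloring and the indices of at most $\epsilon M$ monochromatic edges. If the first $t-1$ edges follow this pattern, edge $t$ is bichromatic with probability at most $(t-1+\epsilon M)/(2t-1)$. This is at most $\frac12+\sqrt\epsilon$ for $t\ge\sqrt\epsilon M$. The pattern thus has probability at most $(\frac12+\sqrt\epsilon)^{(1-\epsilon-\sqrt\epsilon)M}$. Since $2^N\le2^{M/2}$, the union bound again tends to zero for small $\epsilon$.

By (a) and Cheeger's inequality, $1-\lambda_2\ge\gamma:=\epsilon^2/2$. Let $f$ be an eigenvector for $\lambda_N=-1+\omega$ of unit norm in $L^2(\pi)$, and let $\chi\in\{\pm1\}^N$ be its sign. For a uniform directed edge $(X,Y)$, we have $E(f_X+f_Y)^2=2\omega$. Hence $E(|f_X|-|f_Y|)^2\le2\omega$, and so $\mathrm{Var}_\pi|f|\le\omega/\gamma$. It follows that
$$\|f-\chi\|^2=2(1-E|f_X|)\le2\omega/\gamma .$$
Now (b) and the triangle inequality give $4\epsilon\le E(\chi_X+\chi_Y)^2\le18\omega/\gamma$, which bounds $\omega$ from below. $\square$

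**Lemma III.2.** *In each of the two models, $\Delta<\infty$ and $\delta\to\Delta$ in probability.*

**Proof.** Because the average degree converges, the $\pi$-weighted frequency of each finite ball converges to its probability under the degree-biased law. These limiting probabilities sum to one, so the convergence holds in total variation. Therefore $r_t\to\mathbb E(P^{2t})_{oo}$ for each $t$. The degrees are tight under $\pi$, so $\max_i\pi_i\to0$ and $h\to0$. By (2) and Lemma III.1, the series (1) is dominated by a fixed geometric series with high probability. $\square$

## IV. Correlation Expression for Opinion Disagreement

In this section, $T$ is a reversible tree with all degrees at least $k\ge3$. All implied constants here and in Section V are absolute.

### A. Exact Expression

For adjacent nodes $i,j$, consider the branch made of the edge $ij$ and everything beyond $j$. Let $x_{ij}$ be its effective resistance from $i$ to infinity, and put
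$$\beta_{ij}=1/x_{ij},\qquad C_i=\sum_{j\sim i}\beta_{ij},\qquad \xi_{ij}=1-\theta\beta_{ij}.$$
The series and parallel laws and the electrical formula for the Green function give
$$x_{ij}=1+\frac1{C_j-\beta_{ji}},\qquad \Delta=\mathbb E\frac{d_o}{C_o}.\tag{4}$$
Comparison with the $k$-regular tree shows that $1\le x_{ij}\le(k-1)/(k-2)$. The number $\theta$ lies in the same interval, since $\bar d\ge k$. Equivalently, $\beta_{ij}$ and $1/\theta$ lie in $[1-\eta,1]$, where $\eta=1/(k-1)\le\frac12$.

We write $x,\beta,\xi$ for the values on $(o,o')$, and use a prime for the values on $(o',o)$. Let
$$y=x-\theta,\qquad s=\frac1{x+x'-1},\qquad \kappa=2\theta-1=\frac{\bar d}{\bar d-2}.$$
On a regular tree, $y=\xi=0$. The next theorem shows that $\Delta-\theta$ consists only of products of such deviations over disjoint branches.

**Theorem IV.1.** *For a reversible tree with minimum degree at least three,*
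$$\mathbb E s=1/\kappa,\qquad \mathbb E[ys]=0,\tag{5}$$
*and*
$$\Delta=\theta+\mathbb E[yy's]+\Sigma,\qquad \Sigma=\mathbb E\Big[\frac1{d_oC_o}\sum_{\substack{j,l\sim o\\ j\ne l}}\xi_{oj}\xi_{ol}\Big].\tag{6}$$

**Proof.** By (4), $C_o=1/x+1/(x'-1)$. Hence $p:=\beta/C_o$ satisfies $p=1-xs$, and $p+p'=1-s$. The ratios $\beta_{oj}/C_o$ sum to one over $j\sim o$, so (3) gives $\mathbb Ep=\mathbb Ep'=1/\bar d$. Thus $\mathbb Es=1-2/\bar d=1/\kappa$. Taking expectations in
$$(y+y'+\kappa)s=1\tag{7}$$
and using symmetry gives $\mathbb E[ys]=0$.

Next, square the identity $\sum_{j\sim o}\xi_{oj}=d_o-\theta C_o$, divide by $d_oC_o$, and take expectations. This yields
$$\Delta-2\theta+\theta^2\mathbb E\beta=\mathbb E[\xi^2/C_o]+\Sigma .$$
Since $\xi=y/x$ and $1/C_o=x(1-xs)$,
$$\frac{\xi^2}{C_o}=\frac{y^2}x-y^2s=x-2\theta+\theta^2\beta-y^2s .$$
Therefore $\Delta-\Sigma=\theta+\mathbb E[y(1-ys)]$. By (7) and (5), the last expectation is $\mathbb E[y(y'+\kappa)s]=\mathbb E[yy's]$. $\square$

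### B. Expansion in Inverse Degrees

Put $f_i=1/d_i$ and $u_i=f_i-1/\bar d$, and let $\bar u_i$ be the average of $u$ over the neighbors of $i$. For functions on nodes, write $\langle u,v\rangle=\mathbb E[u_ov_o]$ and $\|u\|^2=\langle u,u\rangle$.

**Lemma IV.2.** *For a reversible tree with minimum degree at least $k\ge3$,*
$$\Delta-\theta=\langle u,\bar u\rangle+\|\bar u\|^2-\frac{\|u\|^2}{\bar d}+O\big(k^{-2}\|\bar u\|+k^{-4}\big).$$

**Proof.** We have $C_j-1\ge k/6$ and $\beta_{ji}=1+O(1/k)$. By (4),
$$x_{ij}-\theta=u_j+w_j+O(k^{-3}),\qquad w_j:=1+\frac1{C_j-1}-\theta-u_j=O(k^{-2}).$$
Here $w_j$ does not depend on $i$. Also $s=1-f_o-f_{o'}+O(k^{-2})$. With $\varphi_j=w_j-f_ju_j=O(k^{-2})$, we obtain
$$yy's=u_ou_{o'}+u_o\varphi_{o'}+u_{o'}\varphi_o+O(k^{-4}).$$
By (3), $\mathbb E[yy's]=\langle u,\bar u\rangle+2\langle\varphi,\bar u\rangle+O(k^{-4})$.

For $\Sigma$, use $\xi_{ij}=u_j+O(k^{-2})$, $d_o/C_o=1+O(1/k)$, and $|\bar u_o|\le1/k$. The full square satisfies
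$$\frac{(\sum_j\xi_{oj})^2}{d_oC_o}=\bar u_o^2+O\big(k^{-2}|\bar u_o|+k^{-4}\big).$$
Its diagonal part has expectation
$$\mathbb E[\xi^2/C_o]=\mathbb E[f_ou_{o'}^2]+O(k^{-4})=\frac{\|u\|^2}{\bar d}+\langle u^2,\bar u\rangle+O(k^{-4}).$$
Both $\langle\varphi,\bar u\rangle$ and $\langle u^2,\bar u\rangle$ are $O(k^{-2}\|\bar u\|)$. Substitution in (6) proves the lemma. $\square$

## V. Opinion Disagreement in Model Networks

In this section, we evaluate the correlation terms for the two models.

### A. Configuration Networks

Under the degree-biased law, the limit is a Galton–Watson tree in which every node, including the root, independently has degree $n$ with probability $nq_n/\bar d$. Consequently $x$ and $x'$ are independent. Given $d_o$, the variables $\beta_{oj}$ are independent copies of $\beta$. We measure heterogeneity by
$$V=\mathrm{Var}(1/d_o)=\frac1{\bar d}\Big(\sum_n\frac{q_n}n-\frac1{\bar d}\Big)\le\frac1{k\bar d}.$$

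**Theorem V.1.** *There is an absolute constant $K$ such that, for the configuration networks of Section III-B with minimum degree at least $k\ge3$, $\delta$ converges in probability to a limit $\Delta$ satisfying*
$$e^{-K/k}\,V^2\le\Delta-\frac{\bar d-1}{\bar d-2}\le e^{K/k}\,V^2 .$$
*In particular, $\Delta\ge\theta$, with equality only when $(q_n)$ is concentrated on one degree, and $\Delta=\theta+O(k^{-2}\bar d^{-2})$.*

**Proof.** Convergence is Lemma III.2. Write $A\approx B$ if $e^{-K/k}B\le A\le e^{K/k}B$ for some absolute $K$. For example, $1-\eta$, $\theta$, $\kappa$, $s$, and $\kappa+y$ are all $\approx1$. A variance is half the mean squared difference of two independent copies. Hence a map that preserves distances up to $\approx$ also preserves variances up to $\approx$. The proof has four steps.

*Variance of a branch.* Given $d_{o'}=n$, we have $\beta=W/(1+W)$, where $W=\beta_1+\dots+\beta_{n-1}$ is a sum of independent copies of $\beta$. For every $n\ge k$, let $\phi(n)$ be the mean of this expression. Since $(1-\eta)n\le1+W\le n$,
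$$\phi(n+1)-\phi(n)=\mathbb E\frac{\beta_n}{(1+W)(1+W+\beta_n)}\approx\frac1n-\frac1{n+1}.$$
Thus $\mathrm{Var}\,\phi(d_{o'})\approx V$. Bounding the derivative of $W/(1+W)$ gives
$$\mathrm{Var}(\beta\mid d_{o'}=n)\le\frac{(n-1)\,\mathrm{Var}\,\beta}{(1+(n-1)(1-\eta))^4}\le\eta^3\,\mathrm{Var}\,\beta,$$
because the middle expression is largest at $n=k$. The law of total variance yields $\mathrm{Var}\,\beta\approx V$.

*A change of variable.* Define
$$z=\frac y{\kappa+y}=\frac{1-\theta\beta}{1+(\theta-1)\beta},\qquad \nu_j=\mathbb Ez^j .$$
Then $|z|\le\eta$, and $|dz/d\beta|=\kappa/(1+(\theta-1)\beta)^2\approx1$. Hence $\mathrm{Var}\,z\approx V$. The variable $w=(\kappa+y)s\approx1$ satisfies $\mathbb E[zw]=0$ by (5). So $\nu_1=-\mathrm{Cov}(z,w)/\mathbb Ew$, which gives
$$\nu_1^2=O(V/k^2),\qquad \nu_2\approx V.\tag{8}$$

*The edge term.* From (7) one checks that
$$\frac{zz'}{1-zz'}=\frac{yy's}\kappa,\qquad \frac z{1-zz'}=ys+\frac{yy's}\kappa .$$
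Expand the left sides in geometric series. By independence and (5),
$$\frac{\mathbb E[yy's]}\kappa=Q:=\sum_{j\ge1}\nu_j^2=\nu_1+\sum_{j\ge1}\nu_j\nu_{j+1}.$$
The Cauchy–Schwarz inequality now gives $|\nu_1|\le2Q$. Since $|\nu_j|\le\eta^{j-2}\nu_2$ for $j\ge2$,
$$\nu_2^2\le Q\le\nu_1^2+\frac{\nu_2^2}{1-\eta^2}.\tag{9}$$
By (8), (9), and $V\le k^{-2}$, we have $Q=O(V/k^2)$. This improves (8) to $|\nu_1|=O(V/k^2)$. Using (9) once more, we get $Q\approx V^2$, and so $\mathbb E[yy's]\approx V^2$.

*The sibling term.* Write $1/C_o=\int_0^\infty e^{-tC_o}dt$. Given $d_o=n$, the variable inside $\Sigma$ has mean
$$(n-1)\int_0^\infty\big(\mathbb E[\xi e^{-t\beta}]\big)^2\big(\mathbb Ee^{-t\beta}\big)^{n-2}\,dt\ \ge0 .$$
As $\beta$ and $1/\theta$ are at least $\frac12$, we have $|e^{-t\beta}-e^{-t/\theta}|\le t|\xi|e^{-t/2}$. Therefore
$$|\mathbb E[\xi e^{-t\beta}]|\le e^{-t/2}\big(|\mathbb E\xi|+t\,\mathbb E\xi^2\big).$$
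Integration gives
$$0\le\Sigma=O\big((\mathbb E\xi)^2+k^{-2}(\mathbb E\xi^2)^2\big).$$
The definition of $z$ implies $|\xi|\le2|z|$ and $\theta\xi=\kappa z-(\theta-1)z\xi$. Hence $\mathbb E\xi^2=O(V)$ and $\mathbb E\xi=O(V/k)$. Thus $0\le\Sigma=O(V^2/k^2)$, and (6) completes the proof. $\square$

The theorem also has a reading for random walks. On an augmented Galton–Watson tree with offspring number $Z\ge2$, the walk has speed $v=E[(Z-1)/(Z+1)]$ [9]. In our notation $v=1/\kappa$. The expected number of visits to the root is therefore at least $(1+1/v)/2$, with equality only for constant $Z$.

### B. Barabási–Albert Networks

Let $D_j(b)$ be the number of independent trials of success probability $b$ needed for $j$ successes. It has the law of $j$ plus a Poisson variable of mean $\Gamma(1-b)/b$, where $\Gamma$ is a Gamma variable of shape $j$. The definition of the Pólya point tree [18, Sec. 2.3.2] thus gives the following description under $\mathbb E_0$.

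1. The root has a position $a\in[0,1]$ of density $2a$, and degree $d_o\sim D_m(a)$.
2. Given $a$ and $d_o$, the positions of its neighbors are independent. There are $m$ older neighbors, uniform on $[0,a]$, and $d_o-m$ younger neighbors, uniform on $[a,1]$.
3. Given all of this, the degrees of the neighbors are independent. A neighbor at position $b$ has degree $D_{m+1}(b)$ if it is older, and $D_m(b)$ if it is younger.

**Theorem V.2.** *For every $m\ge2$, the disagreement of the BA network converges in probability to a finite constant $\Delta_m$. As $m\to\infty$,*
$$\Delta_m=\frac{2m-1}{2m-2}-\frac1{12m^3}+O(m^{-7/2}).$$

**Proof.** Convergence is Lemma III.2. We evaluate the three terms of Lemma IV.2 with $k=m\ge3$ and $\bar d=2m$. For $D=D_j(b)$,
$$E\frac1{D-1}=\frac b{j-1},\qquad E\frac1{(D-1)(D-2)}=\frac{b^2}{(j-1)(j-2)}.$$
Since $D\ge j$, it follows that, uniformly in $b$,
$$E\frac m{D_m(b)}=b+\frac{b-b^2}m+O(m^{-2}),\qquad E\frac m{D_{m+1}(b)}=b-\frac{b^2}m+O(m^{-2}),\tag{10}$$
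and that both ratios have variance $O(1/m)$.

*Variance of the inverse degree.* As $\mathbb E_0a=2/3$,
$$\|u\|^2=\frac{\mathbb E_0[1/d_o]}{2m}-\frac1{4m^2}=\frac1{12m^2}+O(m^{-3}).\tag{11}$$

*Covariance along an edge.* Average (10) over the position of a neighbor $j$. Up to $O(m^{-2})$, the mean of $m/d_j$ for an older and a younger neighbor is, respectively,
$$A=\frac a2-\frac{a^2}{3m},\qquad B=\frac{1+a}2+\frac1m\Big(\frac{1+a}2-\frac{1+a+a^2}3\Big).$$
The fraction of older neighbors is $m/d_o$, whose conditional mean is also given by (10). Combining $A$ and $B$ with these weights gives
$$\mathbb E_0\Big[\frac1{d_o}\sum_{j\sim o}\frac m{d_j}\Bigm|a\Big]=\frac12+\frac1m\Big(\frac16-\frac a2\Big)+O(m^{-2}).$$
Therefore
$$\langle u,\bar u\rangle=\frac1{2m^2}\Big(\frac12-\frac1{6m}\Big)-\frac1{4m^2}+O(m^{-4})=-\frac1{12m^3}+O(m^{-4}).\tag{12}$$

*The neighborhood average.* Let $H=m\sum_{j\sim o}u_j$, so that $\|\bar u\|^2=\mathbb E_0[H^2/d_o]/(2m^3)$. Given $a$ and $d_o$, the summands are independent, and
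$$\mathbb E_0[H\mid a,d_o]=\frac{ad_o-m}2+O(d_o/m),$$
$$\mathrm{Var}(H\mid a,d_o)=\frac{ma^2+(d_o-m)(1-a)^2}{12}+O(d_o/m).$$
By (10) and $\mathbb E_0[d_o\mid a]=m/a$,
$$\mathbb E_0\big[(ad_o-m)^2/d_o\mid a\big]=a-a^2+O(1/m).$$
Also $\mathbb E_0[(d_o/m)^2/d_o]=2/m$. Bounding the cross term by the Cauchy–Schwarz inequality, we find
$$\mathbb E_0\frac{H^2}{d_o}=\frac{\mathbb E_0[a-a^2]}4+\frac{\mathbb E_0[a^3+(1-a)^3]}{12}+O(m^{-1/2})=\frac1{12}+O(m^{-1/2}).$$
Hence $\|\bar u\|^2=1/(24m^3)+O(m^{-7/2})$.

By (11), the leading terms of $\|\bar u\|^2$ and $\|u\|^2/\bar d$ cancel. The error in Lemma IV.2 is $O(m^{-7/2})$, and only (12) remains. $\square$

By (11) and Theorem V.1, a configuration network with the BA degree distribution has limiting disagreement $\theta+(1+O(1/m))/(144m^4)$. For large $m$, the BA network thus lies below the regular graph, while its uncorrelated counterpart lies above it. The advantage comes from the negative covariance (12).

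## VI. Minimum Opinion Disagreement under an Edge Budget

Since correlations can lower disagreement, we next determine how far they can go. In this section, no minimum degree or tree-like structure is assumed. For real $d>2$, define
$$\delta_*(d)=1+\frac12\Big(\frac1d+\frac1{d-2}\Big)=\theta(d)-\frac1{d(d-2)}.$$

### A. An Inequality at a Single Node

The following lemma limits how negative the sibling sum in (6) can be.

**Lemma VI.1.** *Let $1<\theta\le2$ and $\beta_1,\dots,\beta_n\in[0,1]$. Put $\xi_j=1-\theta\beta_j$, $F_j=1-\beta_j$, and $c_j=\sum_{l\ne j}\beta_l$. Then, summing over ordered pairs,*
$$\sum_{j\ne l}\xi_j\xi_l+2\sum_jF_j^2\min\{1,c_j\}\ge0 .$$

**Proof.** Let $\alpha=\theta-1$. Since $\xi_j=F_j-\alpha\beta_j$ and $0\le\xi_j+\alpha=\theta F_j\le2F_j$,
$$-\alpha\beta_j\le\xi_j\le F_j,\qquad \alpha\xi_j\le\tfrac14(\xi_j+\alpha)^2\le F_j^2.\tag{13}$$
If no $\xi_j$ is negative, the claim is immediate. If only $\xi_1$ is negative, then
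$$\sum_{j\ne l}\xi_j\xi_l\ge2\xi_1\sum_{j\ge2}\xi_j\ge-2\beta_1\sum_{j\ge2}F_j^2,$$
and $\beta_1\le\min\{1,c_j\}$ for $j\ge2$.

Suppose that at least two are negative. Each corresponding $\beta_j$ exceeds $\frac12$, so $c_j\ge1$ whenever $\xi_j>0$. Round the numbers $\zeta_j=\xi_j/\alpha\ge-1$ independently to adjacent integers $Z_j$ with $EZ_j=\zeta_j$. The integer $Y=\sum_jZ_j$ satisfies $Y(Y+1)\ge0$. Taking expectations,
$$\sum_{j\ne l}\xi_j\xi_l+\alpha^2\sum_jE[Z_j(Z_j+1)]\ge0 .$$
The expectation equals $0$ if $\zeta_j\le0$, and $2\zeta_j$ if $0\le\zeta_j\le1$. If $\zeta_j\ge1$, then $\mathrm{Var}\,Z_j\le\zeta_j-1$, so it is at most $\zeta_j^2+2\zeta_j-1\le2\zeta_j^2$. By (13), each index with $\xi_j>0$ therefore contributes at most $2F_j^2$, and the others contribute nothing. $\square$

### B. The Lower Bound

**Theorem VI.2.** *Let $d\ge3$ be real. Every connected non-bipartite unweighted graph of average degree at most $d$ satisfies*
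$$\delta\ge\delta_*(d)-8\sqrt h,\qquad h=\sum_i\pi_i^2 .$$

**Proof.** Put $\theta=\theta(d)\le2$ and fix $\epsilon>0$.

*Passing to a tree.* Take the universal cover of $\mathcal G$, which is its tree of non-backtracking walks. Join each copy of node $i$ to ground by a conductance $\epsilon d_i$. Let $\beta_{ij}$ now be the conductance from $i$ to ground through the branch at $j$. It depends only on the directed edge of $\mathcal G$. Set
$$C_i=\epsilon d_i+\sum_{j\sim i}\beta_{ij},\qquad g_i=\frac{d_i}{C_i},\qquad\text{so that}\qquad\sum_{j\sim i}\frac{\beta_{ij}}{C_i}=1-\epsilon g_i .$$
The walk on this network survives each step with probability $\rho=1/(1+\epsilon)$. Its expected number of visits to its starting point is $(1+\epsilon)g_i$. Closed walks in the tree have even length and project to closed walks in $\mathcal G$. Hence $g_i\le\sum_t\rho^{2t+1}(P^{2t})_{ii}$. By (1), (2), and $\sum_t\rho^{2t+1}\le1/\epsilon$,
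$$\delta\ge\sum_t\rho^{2t+1}(r_t-h)\ge\sum_i\pi_ig_i-\frac h\epsilon.\tag{14}$$

*Identities on an edge.* For an edge $ij$, let $c=C_i-\beta_{ij}$ and $c'=C_j-\beta_{ji}$. Both are positive, and $\beta_{ij}=c'/(1+c')$. With $F_{ij}=1-\beta_{ij}$, this gives
$$\frac{F_{ij}}{C_i}=\frac{F_{ji}}{C_j}=\frac1{c+c'+cc'},\qquad \frac{\beta_{ij}c}{C_i}=1-\frac{\beta_{ij}}{C_i}-\frac{\beta_{ji}}{C_j}.\tag{15}$$
Furthermore, $F_{ij}\min\{1,c\}\le c/(c+c')$, and similarly in the other direction. Hence
$$\frac{2F_{ij}^2\min\{1,c\}}{C_i}+\frac{2F_{ji}^2\min\{1,c'\}}{C_j}\le\frac{F_{ij}}{C_i}+\frac{F_{ji}}{C_j}.\tag{16}$$

*Summing over nodes.* Apply Lemma VI.1 at each node $i$, divide by $C_i$, and sum. The number $c$ is at least the corresponding $c_j$ of the lemma. So (16) yields, with $\xi_{ij}=1-\theta\beta_{ij}$,
$$0\le\sum_i\frac1{C_i}\Big(\sum_{j\ne l}\xi_{ij}\xi_{il}+\sum_jF_{ij}\Big).$$
The term for node $i$ equals
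$$(d_i-1)g_i-2\theta(d_i-1)(1-\epsilon g_i)+\frac{\theta^2}{C_i}\sum_{j\ne l}\beta_{ij}\beta_{il}+(1+\epsilon)g_i-1 .$$
Summing the last identity of (15) over directed edges gives
$$\sum_i\frac1{C_i}\sum_{j\ne l}\beta_{ij}\beta_{il}\le2M-2\sum_i(1-\epsilon g_i).$$
After this substitution, the coefficient of $g_i$ is
$$d_i+\epsilon\big(2\theta(d_i-1)+1+2\theta^2\big)\le(1+9\epsilon)d_i .$$
Dividing by $2M$, we obtain
$$(1+9\epsilon)\sum_i\pi_ig_i\ge2\theta-\theta^2+\frac{1-2\theta+2\theta^2}{\bar d}.$$
The right side decreases in $\bar d$, and it equals $\delta_*(d)$ at $\bar d=d$. Since $\delta_*(d)\le5/3$, inequality (14) gives $\delta\ge\delta_*(d)-15\epsilon-h/\epsilon$. Take $\epsilon=\sqrt{h/15}$. $\square$

Some dependence on $h$ is necessary. A graph made of many triangles sharing one node has average degree below three, and all its nontrivial eigenvalues are $\pm\frac12$. Thus $\delta=\frac43(1-h)\to\frac{32}{27}$, which is less than $\delta_*(3)=\frac53$.

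### C. Extremal Networks

**Theorem VI.3.** *For every real $d\ge3$, there are simple connected non-bipartite graphs of average degree at most $d$ with $\max_i\pi_i\to0$ and $\delta\to\delta_*(d)$. For every $2<d<3$, there are such graphs for which $\delta$ tends to a limit strictly below $\delta_*(d)$.*

**Proof.** Let $\alpha=1/(d-2)$, and choose $\sigma,\tau\ge0$ with $\sigma+2\tau=\alpha$. To each node of the clique $K_n$, attach $\lceil\sigma n\rceil$ leaves and $\lceil\tau n\rceil$ pendant paths of two edges. Then $2M\sim(1+2\alpha)n^2$, $\max_i\pi_i=O(1/n)$, and
$$\bar d=2+\frac{n-3}{1+\lceil\sigma n\rceil+2\lceil\tau n\rceil}\le d .$$

From any node, the walk reaches the clique within two steps with probability at least $\frac12$, and it can then move inside the clique. Hence there is a constant $\gamma>0$ such that $(P^4)_{ij}\ge\gamma/n$ for every node $i$ and every clique node $j$. Doeblin's bound gives $\lambda^4\le1-\gamma$. We may therefore take limits term by term in (1).

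Consider closed walks of a fixed length. Those that start in the clique and use a clique edge have total probability $O(1/n)$. So do those that start outside the clique and visit it. The remaining closed walks, summed over all lengths, contribute in the limit:

- $1+\sigma+\tau$ at a clique node, the mean number of visits before a clique edge is used;
- $1$ at a leaf attached to the clique;
- $2$ at either node of a pendant path.

These three classes have total degrees asymptotic to $(1+\sigma+\tau)n^2$, $\sigma n^2$, and $3\tau n^2$. Thus
$$\delta\to\frac{(1+\sigma+\tau)^2+\sigma+6\tau}{1+2\alpha}=\delta_*(d)+\frac{\tau(\tau+2-2\alpha)}{1+2\alpha}.$$
For $d\ge3$, take $\tau=0$. For $d<3$ we have $\alpha>1$, and $\tau=\min\{\alpha-1,\alpha/2\}$ makes the last term negative. $\square$

## VII. Comparison with Real-World Networks

Table I compares $\theta$ with some of the exact values of $\delta$ reported in [4]. We computed $\bar d$ and $\theta$ from the node and edge counts given there. These networks are finite and need not be locally tree-like, so the table illustrates the benchmark and is not a test of the limit theorems.

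**Table I.** Reported disagreement and the regular benchmark.

| Network | $\bar d$ | $\theta$ | $\delta$ from [4] |
|---|---:|---:|---:|
| Zachary | 4.59 | 1.386 | 1.287 |
| bio-celegans | 8.94 | 1.144 | 1.132 |
| socfb-Amherst41 | 81.39 | 1.013 | 1.013 |
| socfb-Mich67 | 43.74 | 1.024 | 1.025 |
| socfb-Duke14 | 102.47 | 1.010 | 1.010 |
| soc-Gplus | 3.32 | 1.758 | 3.654 |
| CAIDA | 4.03 | 1.492 | 1.607 |
| soc-PagesArtist | 32.43 | 1.033 | 1.038 |
| Brightkite | 7.51 | 1.182 | 1.269 |

Of the 27 networks computed exactly in [4], only the two smallest fall below $\theta$ at the reported precision. Both have fewer than 500 nodes.

## VIII. Conclusions

In this paper, we compared the disagreement of noisy DeGroot dynamics across unweighted networks with the same average degree. In configuration networks of minimum degree at least three, every nonconstant limiting degree distribution raises disagreement above the regular value, by an amount of order $V^2$. BA networks with large $m$ gain about $1/(12m^3)$ through degree correlations. For a budget $d\ge3$ and vanishing stationary probabilities, the largest possible asymptotic gain is exactly $1/(d(d-2))$. In the two random models, disagreement is indeed bounded, in agreement with [4], and the bound follows from a spectral gap that random regular graphs also have.

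Two questions remain open. One is the minimum for $2<d<3$, where pendant paths outperform leaves alone. The other is whether the BA network beats the regular graph for every $m\ge2$.
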